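\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newenvironment{pf}{\begin{proof}}{\end{proof}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\I}{\mathbf{i}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\V}{\mathcal{V}}
\newcommand\norm[1]{\lVert#1\rVert}
\newcommand\Tr[1]{\mathrm{Tr}\left(#1\right)}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The Constant-Step Gauss--Newton Method for Continuous-Time LQR\\ Needs Steps of Order $n^{-2}$ for a Plant-Independent ISS Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cui, Jiang, Sontag and Braatz analyzed the small-disturbance input-to-state stability (ISS) of the Gauss--Newton and natural gradient methods for continuous-time LQR, with steps that shrink with the cost and the conditioning of the plant. This article determines how far those steps can be enlarged if the ISS gain of the relative cost is to be independent of the plant. Consider identity weights, $n$ states, a constant step $\eta\in(0,1]$, additive update errors of Frobenius norm at most $\delta<1$, and a start at the optimal gain. The worst relative excess cost is governed by $\Lambda=n\delta^2\sqrt\eta$. It is at most $9\delta^2$ if $\delta$ and $\Lambda$ are below an absolute constant, and at least $c\delta^2e^{c\Lambda}$ for $n\ge8$. Its supremum over plants is infinite once $\Lambda\ge C\log(2/(\eta\delta))$, although every iterate is stabilizing. The lower bounds use six-input plants with widely separated time scales. In particular, the error level that Kleinman's algorithm tolerates uniformly over plants is of order $n^{-1/2}$, up to a factor $\sqrt{\log n}$. Steps of at most $1/(400n^2)$ give small-disturbance ISS from every stabilizing gain, with a plant-independent margin and gain.
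\end{abstract}

\section{Introduction}

Policy optimization algorithms are usually run with estimated update directions, and the step size determines how the estimation errors propagate. For the linear quadratic regulator (LQR) with exact updates, there is little reason to take short steps. The Gauss--Newton method with step one is Kleinman's policy iteration, which converges monotonically from every stabilizing gain \cite{Kleinman}. It is less clear whether long steps remain harmless when the updates are perturbed.

Input-to-state stability (ISS) is the usual language for this question. Pang, Bian and Jiang \cite{PBJ} proved that Kleinman's iteration is locally ISS, and that it tolerates, from any stabilizing gain, errors below a level depending on that gain. Krauth, Tu and Recht \cite{KTR} gave explicit bounds for discrete-time plants. Rodr\'iguez, Sosa and Becerril \cite{RSB} recently obtained explicit local constants and showed that, for a fixed discrete-time plant, evaluation errors of small size $\delta$ cause a worst-case excess cost of exact order $\delta^2$. In these results, the admissible error and the gain depend on the conditioning of the plant.

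Our starting point is the work of Cui, Jiang, Sontag and Braatz \cite{CJSB}, which carries the small-disturbance ISS analysis of gradient flows \cite{CJS} over to iterations. Their Gauss--Newton step is at most $1/(4c(K))$, where $c(K)$ grows with the current cost and with the optimal state Gramian. Their natural gradient step is restricted in the same way. With such steps, their Lyapunov function bounds the \emph{relative} excess cost, from a start at the optimum, by $12\delta^2$ for every plant with identity weights and every $\delta\le1/3$ (Proposition~\ref{prop:source}). We ask how much of the factor $c(K)$ can be removed without losing a bound of this kind.

For Markov decision processes, approximate policy iteration can amplify errors by the square of the horizon \cite{BT,SL}, and conservative updates are a known remedy \cite{KL}. Those examples use a greedy policy that switches abruptly under an arbitrarily small error. They do not transfer to LQR, where the update is smooth, and we are not aware of an earlier lower bound showing that damping is needed to control the ISS gain there.

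We work with continuous-time plants with $n$ states, identity weights, steps $\eta\le1$, and additive errors of norm at most $\delta<1$. The relevant parameter is
\begin{equation}\label{eq:Lambda}
\Lambda=n\delta^2\sqrt\eta .
\end{equation}
Informally, a plant can have about $n$ separate time scales, and a disturbance can make each of them add a phase of order $\delta^2$ to the update direction. A straight step along a rotation at rate $n\delta^2$ expands by about $\eta^2n^2\delta^4$, whereas the method contracts by about $\eta$. The ratio of the two is $\Lambda^2$.

The article makes three contributions. First, for constant steps and $n\ge8$, we construct six-input plants and disturbances that drive the iteration from the optimum to a relative excess cost of at least $c\delta^2e^{c\Lambda}$. If $\Lambda\ge C\log(2/(\eta\delta))$, they reach any prescribed value with $n$, $\eta$ and $\delta$ fixed (Theorem~\ref{thm:lower}). Second, we show that the threshold has the right order: for small $\delta$ and $\Lambda$, the relative excess cost from the optimum never exceeds $9\delta^2$ (Theorem~\ref{thm:upper}). Third, we show that the step bound $1/(4c(K))$ can be replaced by $1/(400n^2)$, which gives small-disturbance ISS on the whole set of stabilizing gains with an absolute margin and gain (Theorem~\ref{thm:global}). Thus, as far as a plant-independent gain is concerned, $c(K)$ can be replaced by a multiple of $n^2$ and by no smaller order of $n$.

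Section 2 collects notation and two classical facts. Section 3 defines the worst-case gain. Section 4 proves the lower bound, and Section 5 proves the upper bounds. Section 6 concludes.

\section{Notations and Facts}

The imaginary unit is $\I$, and $\dagger$ denotes the adjoint. The symbols $\norm{\cdot}$, $\norm{\cdot}_F$ and $\norm{\cdot}_1$ denote the Hilbert space or operator norm, the Frobenius norm and the trace norm. For a matrix sequence, $\norm{W}_\infty=\sup_k\norm{W(k)}_F$. A prime marks a quantity at the next iteration. The constants implied by $O(\cdot)$, $\gtrsim$ and $\asymp$ are absolute. The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning.

A proper rational matrix $g$ without imaginary poles acts on $L^2(\R)$ as a transfer function, with $\norm g=\sup_\omega\norm{g(\I\omega)}$. Let $\Pi$ be the restriction of signals to $t\ge0$, let $\Pi^\perp=I-\Pi$, and define
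\[
\partial g=\Pi g-g\Pi .
\]
Then $\partial(g_1g_2)=(\partial g_1)g_2+g_1\partial g_2$ and $\partial(g^\dagger)=-(\partial g)^\dagger$. If $g$ is stable, then $\Pi g^\dagger\Pi^\perp=0$, and $\partial g=\Pi g\Pi^\perp$ is its Hankel operator, whose rank is the McMillan degree of $g$.

\begin{lem}[Enns--Glover bound \cite{Glover}]\label{lm:glover}
If $g$ is strictly proper, rational and without imaginary poles, then $\norm g\le2\norm{\partial g}_1$.
\end{lem}
\begin{pf}
For stable $g$, this is the classical bound by twice the sum of the Hankel singular values. In general, $g=g_1+g_2^\dagger$ with $g_1,g_2$ stable and strictly proper. The operators $\partial g_1$ and $\partial(g_2^\dagger)$ are the two off-diagonal blocks of $\partial g$, so their trace norms add.
\end{pf}

\begin{lem}[Bounded real lemma \cite{ZDG}]\label{lm:brl}
Let $F,B,Q$ be real or complex matrices with $F$ Hurwitz, $Q\succ0$ and $\norm{Q^{1/2}(sI-F)^{-1}B}<1$. Then $F^\dagger P+PF+PBB^\dagger P+Q=0$ has a solution $P\succ0$.
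\end{lem}

\section{Plant-Independent Small-Disturbance ISS}

Consider a stabilizable plant $\dot x=Ax+Bu$, with $x\in\R^n$ and $u\in\R^m$, and the cost $\int_0^\infty(\norm x^2+\norm u^2)\,dt$. General positive definite weights are brought to this form by the coordinates $Q^{1/2}x$ and $R^{1/2}u$. Let $\mathcal G$ be the set of gains $K$ for which $F=A-BK$ is Hurwitz. For $K\in\mathcal G$, define
\[
F^\top P_K+P_KF+I+K^\top K=0,\qquad \J(K)=\Tr{P_K},\qquad \V(K)=\frac{\J(K)}{\J^*}-1 .
\]
Here $K^*=B^\top P^*$ is the optimal gain, $P^*=P_{K^*}$ and $\J^*=\J(K^*)$. The relative excess cost $\V$ vanishes only at $K^*$ and has compact sublevel sets \cite[Lemma 3.3]{Bu}, so it is a size function in the sense of \cite{CJSB}. We write
\[
E=K-K^*,\qquad \Delta=P_K-P^*,\qquad D=K-B^\top P_K=E-B^\top\Delta .
\]
Completing squares gives
\begin{equation}\label{eq:Delta}
F^\top\Delta+\Delta F+E^\top E=0 .
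\end{equation}
The perturbed Gauss--Newton method of \cite[Section 5.4]{CJSB} is
\begin{equation}\label{eq:GN}
K(k+1)=K(k)-\eta(k)\bigl(K(k)-B^\top P_{K(k)}+W(k)\bigr).
\end{equation}
For identity weights, the natural gradient method of \cite[Section 5.3]{CJSB} with step $\eta/2$ and disturbance $2W$ is the same recursion, so all results below apply to it.

The first lemma shows that closed-loop stability is never lost in the range we study. The argument is standard; compare \cite[Lemmas 6 and 7]{PBJ}.

\begin{lem}\label{lm:stab}
Let $K\in\mathcal G$, $0<\eta\le1$ and $\norm W\le\delta<1$. Then $K'=K-\eta(D+W)$ belongs to $\mathcal G$, and $(1-\eta\delta^2)P_{K'}\preceq P_K$.
\end{lem}
\begin{pf}
Let $\tilde D=K'-B^\top P_K=(1-\eta)D-\eta W$. By completing squares and by convexity,
\[
F'^\top P_K+P_KF'+I+K'^\top K'=\tilde D^\top\tilde D-D^\top D\preceq\eta W^\top W\preceq\eta\delta^2(I+K'^\top K').
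\]
Both claims follow from Lyapunov's theorem.
\end{pf}

Following \cite{CJSB}, the iteration \eqref{eq:GN} is \emph{small-disturbance ISS} with margin $d$ and gain $\gamma$ if, for some $\beta\in\mathcal{KL}$,
\[
\V(K(k))\le\beta(\V(K(0)),k)+\gamma(\norm W_\infty)
\]
whenever $K(0)\in\mathcal G$ and $\norm W_\infty<d$. Here $\gamma$ is of class $\mathcal K$ on $[0,d)$.

\begin{defn}
For $\eta\in(0,1]$ and $\delta\in(0,1)$, the \emph{worst-case gain} $\Gamma(n,\eta,\delta)$ is the supremum of $\V(K(k))$ along \eqref{eq:GN} with $K(0)=K^*$ and $\eta(k)\equiv\eta$. The supremum is over all $k$, all $\norm W_\infty\le\delta$, and all stabilizable plants with at most $n$ states and any number of inputs.
\end{defn}

A gain $\gamma$ shared by all these plants must satisfy $\gamma(\delta)\ge\Gamma(n,\eta,\delta)$, even if $\beta$ depends on the plant.

The steps of \cite{CJSB} are defined through $c(K)=1+\norm{Y^*}\norm B^2\J(K)$, where $Y^*$ solves $(A-BK^*)Y^*+Y^*(A-BK^*)^\top+I=0$. Tracking the constants in their Lyapunov argument gives the following benchmark.

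\begin{prop}\label{prop:source}
If $0<\eta(k)\le1/(4c(K(k)))$, $\norm W_\infty\le\delta\le1/3$ and $K(0)=K^*$, then $\V(K(k))\le12\delta^2$ for all $k$.
\end{prop}
\begin{pf}
Let $U=\Tr{EY^*E^\top}$ and $V=U+\J-\J^*$. The two lemmas of \cite[Section 5.3]{CJSB} state that $2\Tr{EY^*D^\top}=V$ and $\Tr{DY^*D^\top}\le c(K)(\J-\J^*)$. Also, $\Tr{WY^*W^\top}\le\delta^2\Tr{Y^*}\le\delta^2\J^*$. Young's inequality and Lemma~\ref{lm:stab} give
\[
U'-U\le-\tfrac12\eta V+\tfrac52\eta\delta^2\J^*,\qquad
\J'-\J\le\tfrac32\eta\delta^2\J\le\tfrac32\eta\delta^2\J^*+\tfrac16\eta V .
\]
Hence $V'\le(1-\eta/3)V+4\eta\delta^2\J^*$, and $V\le12\delta^2\J^*$ by induction.
\end{pf}

\section{Error Amplification of the Gauss--Newton Method}

This section proves the main result. Recall $\Lambda$ from \eqref{eq:Lambda}.

\begin{thm}\label{thm:lower}
There are absolute constants $c_1,C_1>0$ such that, for all $n\ge8$, $\eta\in(0,1]$ and $\delta\in(0,1)$:
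\begin{enumerate}
\item $\Gamma(n,\eta,\delta)\ge c_1\delta^2e^{c_1\Lambda}$;
\item $\Gamma(n,\eta,\delta)=\infty$ if $\Lambda\ge C_1\log\frac{2}{\eta\delta}$.
\end{enumerate}
Plants with six inputs suffice for both statements.
\end{thm}

We first show that, on plants with separated time scales, the iteration reduces to an explicit chain of complex recursions. A weak periodic disturbance then makes the state of this chain grow exponentially with the position along it. The last three links convert that growth into cost.

\subsection{A Chain of Time Scales}

Fix an integer $N\ge0$, and put $\ell=N+3$ and $\varrho=\delta/32$. The \emph{chain} has state $(z_1,\dots,z_\ell,\kappa)\in(\C\setminus\{0\})^\ell\times\R$. We write
\[
z_0=1,\qquad u_j=z_j/z_{j-1},\qquad h_j=|z_j|^{-2},
\]
and restrict the state to the set $\mathcal D$ on which $\re u_j>0$ for all $j$ and $|\kappa|\le\varrho^2/4$. Put $\kappa_j=\kappa$ for $j\le N$ and $\kappa_j=0$ for $j>N$. Define multipliers by $M_0=1$ and
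\begin{equation}\label{eq:M}
M_j=M_{j-1}+\frac{\eta h_{j-1}}2\,\frac{u_j^{-1}-u_j+2\I\kappa_j}{\re u_j}.
\end{equation}
With $b_j=\im M_j$, this is equivalent to
\begin{equation}\label{eq:ReIm}
\re M_j=1-\frac\eta2+\frac\eta2h_j,\qquad
b_j=b_{j-1}-\frac\eta2(h_{j-1}+h_j)\tan(\arg u_j)+\frac{\eta h_{j-1}\kappa_j}{\re u_j}.
\end{equation}
A \emph{move} leads from $(z,\kappa)\in\mathcal D$ to any $(z',\kappa')\in\mathcal D$ such that
\begin{equation}\label{eq:move}
z_j'=M_jz_j-\eta w_j,\qquad w_j=0\ \ (j\le N),\qquad |w_j|\le\varrho\ \ (j>N),\qquad|\kappa'-\kappa|\le\eta\varrho^2 .
\end{equation}
Let $\mathcal R$ be the closure in $\mathcal D$ of the set of states reachable from $(1,\dots,1,0)$. By continuity, a move from a point of $\mathcal R$ ends in $\mathcal R$.

\begin{lem}\label{lm:reduction}
At every point of $\mathcal R$,
\begin{equation}\label{eq:reduction}
\Gamma(2N+8,\eta,\delta)\ge\frac{|u_\ell-1|^2}{4\re u_\ell}.
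\end{equation}
Plants with six inputs suffice.
\end{lem}
\begin{pf}
We construct a complex plant with $\ell+1$ states, three inputs and a state weight $Q\succ0$. Passing to the coordinates $Q^{1/2}x$ and separating real and imaginary parts gives a real plant with $2N+8$ states, six inputs and identity weights. The iteration commutes with these operations. The norm of the disturbance becomes $\sqrt2\norm{WQ^{-1/2}}_F$, and
\begin{equation}\label{eq:Vratio}
\V=\Tr{Q^{-1}\Delta}/\Tr{Q^{-1}P^*}.
\end{equation}

\emph{The plant.} For small $\tau>0$, let $\sigma_j=\tau^j$ for $0\le j\le\ell$, and set
\[
S=\mathrm{diag}(\sigma_0,\dots,\sigma_\ell),\qquad B_1=(\sigma_0,\dots,\sigma_\ell)^\top,\qquad B=[B_1\ \ 0\ \ 0].
\]
The \emph{profile} of a row $(v_0,\dots,v_\ell)$ is its sequence of partial sums $\hat v_j=v_0+\dots+v_j$, with $\hat v_{-1}=0$. Let $C$ be the matrix with five rows whose profiles, for $0\le j\le\ell$, are $\I^{\min(j,N)}$, $(-\I)^{\min(j,N)}$, and the indicators of $j=N+1$, $j=N+2$ and $j=N+3$. Put
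\[
Q=\frac{C^\dagger C}{25}+\frac{I}{10(\ell+1)},
\]
which does not depend on $\tau$.

Given $\omega$, let $\sigma_j$ be the scale nearest to $|\omega|$ on a logarithmic axis, and let $\lambda=\sigma_j/(\I\omega+\sigma_j)$. Then $|\lambda|\le1$ and $|1-\lambda|\le1$. For each row $v$ of $C$,
\[
v(\I\omega I+S)^{-1}B_1=(1-\lambda)\hat v_{j-1}+\lambda\hat v_j+o(1)
\]
as $\tau\to0$, uniformly in $\omega$. Hence $\norm{Q^{1/2}(sI+S)^{-1}B}^2\le\frac{20}{25}+\frac1{10}+o(1)<1$. By Lemma~\ref{lm:brl}, there is $P^*\succ0$ with
\begin{equation}\label{eq:Pstar}
SP^*+P^*S=P^*BB^\top P^*+Q .
\end{equation}
Let $A=-S+BB^\top P^*$. Then $P^*$ is the stabilizing solution of the Riccati equation for $(A,B,Q,I)$, and $A-BK^*=-S$.

\emph{The disturbances.} The first row of $W$ will be a combination of the last three rows of $C$. Its profile $(w_j)$ therefore vanishes for $j\le N$. The second and third rows of $W$ will be real multiples of the first and second rows of $C$, respectively. All five coefficients will have modulus at most $2\varrho$. Since $\norm{CQ^{-1/2}}\le5$, this gives $\sqrt2\norm{WQ^{-1/2}}_F\le10\sqrt{10}\,\varrho\le\delta$. By Lemma~\ref{lm:stab}, all iterates are stabilizing.

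\emph{The limit $\tau\to0$.} Write column $j$ of $E$ as $(\xi_j,\Xi_j)\in\C\times\C^2$, and let $L=B_1^\top\Delta$. Equation \eqref{eq:Delta} reads
\begin{equation}\label{eq:H}
(\sigma_i+\sigma_j)\Delta_{ij}=H_{ij}:=\bar\xi_i\xi_j+\Xi_i^\dagger\Xi_j-\bar\xi_iL_j-\bar L_i\xi_j .
\end{equation}
Thus $L$ solves the square real-linear system $L_j=\sum_i\frac{\sigma_i}{\sigma_i+\sigma_j}H_{ij}$. Its coefficients extend continuously to $\tau=0$, where it becomes $L_j=\sum_{i<j}H_{ij}+\frac12H_{jj}$. For $-1\le j\le\ell$, introduce
\[
z_j=1+\sum_{i\le j}\xi_i,\qquad t_j=1+\sum_{i\le j}(2L_i-\xi_i),\qquad r_j=\sum_{i\le j}\Xi_i .
\]
In these variables, the limiting system is
\[
(\bar z_j+\bar z_{j-1})(t_j-t_{j-1})+(\bar t_j+\bar t_{j-1})(z_j-z_{j-1})=2(r_j+r_{j-1})^\dagger(r_j-r_{j-1}).
\]
Its real part telescopes, so it is equivalent to
\begin{equation}\label{eq:limit}
\re(\bar z_jt_j)=1+\norm{r_j}^2,\qquad
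\im(\bar z_{j-1}t_j-\bar z_jt_{j-1})=2\im(r_{j-1}^\dagger r_j).
\end{equation}
If $\re(z_j\bar z_{j-1})>0$ for all $j$, these equations determine $t_0,\dots,t_\ell$ uniquely. The linear system is then invertible, and its solution is continuous in $(E,\tau)$ at $\tau=0$. The first row of \eqref{eq:GN} is
\begin{equation}\label{eq:zupdate}
z_j'=\Bigl(1-\frac\eta2\Bigr)z_j+\frac\eta2t_j-\eta w_j ,
\end{equation}
and the other two rows do not involve $\tau$. Consequently, every finite trajectory of the limiting recursion that starts at $E=0$ and keeps $\re(z_j\bar z_{j-1})>0$ is a limit of true trajectories with the same disturbances.

\emph{Identification with the chain.} Our disturbances keep
\[
r_j=\bigl(\alpha_+\I^{\min(j,N)},\ \alpha_-(-\I)^{\min(j,N)}\bigr)^\top\qquad(j\ge0)
\]
with real $\alpha_\pm$. Each $\alpha_\pm$ is multiplied by $1-\eta$ and then shifted by a freely chosen amount of size at most $2\eta\varrho$. So any changes $|\alpha_\pm'-\alpha_\pm|\le\eta\varrho$ are possible while $|\alpha_\pm|\le\varrho$.

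First take $w=0$, raise $\alpha_+=\alpha_-$ to $\varrho/\sqrt2$, and hold them there. All $z_j$ with $j\ge0$ remain equal to a single positive number $z$. With $\varphi=1+\varrho^2$, it eventually follows the damped square-root iteration $z'=(1-\eta/2)z+\eta\varphi/(2z)$, which converges to $\sqrt\varphi$. By continuity, finite trajectories from this limit point can be approximated by trajectories from $E=0$.

From the limit point, use $\alpha_\pm=\sqrt{(\varrho^2\pm\varphi\kappa)/2}$ with $|\kappa|\le\varrho^2/4$. Then $\varrho/2\le\alpha_\pm\le\varrho$, so $|\kappa'-\kappa|\le\eta\varrho^2$ implies $|\alpha_\pm'-\alpha_\pm|\le\eta\varrho$. Moreover, $z_0=t_0=\sqrt\varphi$ at all times, and for $j\ge1$ the right-hand sides of \eqref{eq:limit} are $\varphi$ and $2\varphi\kappa_j$. Divide $z_j,t_j,w_j$ by $\sqrt\varphi$ for $j\ge0$, and put $M_j=1-\frac\eta2+\frac\eta2t_j/z_j$. Then \eqref{eq:limit} becomes \eqref{eq:ReIm}, and \eqref{eq:zupdate} becomes the update in \eqref{eq:move}. Since $\sqrt\varphi\le2$, every move is realized by an allowed disturbance.

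\emph{The cost.} By \eqref{eq:H}, all entries of $\sigma_\ell\Delta$ tend to zero except the last diagonal entry, which tends to $H_{\ell\ell}/2$. In the rescaled variables, \eqref{eq:M} gives
\[
t_\ell-t_{\ell-1}=(z_\ell-z_{\ell-1})\Bigl(\frac{t_{\ell-1}}{z_{\ell-1}}-h_{\ell-1}\frac{1+u_\ell}{\re u_\ell}\Bigr).
\]
Since $\Xi_\ell=0$ and $\re(t_{\ell-1}/z_{\ell-1})=h_{\ell-1}$, it follows that
\[
H_{\ell\ell}=-\varphi\re\bigl[(\bar z_\ell-\bar z_{\ell-1})(t_\ell-t_{\ell-1})\bigr]=\varphi\frac{|u_\ell-1|^2}{\re u_\ell}.
\]
Multiplying \eqref{eq:Pstar} on both sides by $(P^*)^{-1}$ shows that $(P^*)^{-1}$ dominates the Gramian
\[
\Bigl[\frac{\sigma_i\sigma_j}{\sigma_i+\sigma_j}\Bigr]_{ij}=S^{1/2}\bigl(\tfrac12I+o(1)\bigr)S^{1/2}.
\]
Thus $\sigma_\ell P^*\preceq(2+o(1))\sigma_\ell S^{-1}\to\mathrm{diag}(0,\dots,0,2)$. By \eqref{eq:Vratio}, $\liminf_{\tau\to0}\V\ge H_{\ell\ell}/4$. This proves \eqref{eq:reduction} at reachable states, and on $\mathcal R$ by continuity.
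\end{pf}

\subsection{Exponential Growth along the Chain}

Let $\theta>0$ be a sufficiently small absolute constant; in particular, $e^{2\theta}\le2$. Define
\[
p=\lceil\theta/\eta\rceil,\qquad\varepsilon=\frac{\theta\varrho^2}4,\qquad\varsigma(k)=\sin\frac{\pi(k+\frac12)}p .
\]
The signal $\kappa(k)=\varepsilon\varsigma(k)$ changes sign every $p$ steps. Its increments are at most $\pi\varepsilon/p\le\frac\pi4\eta\varrho^2$, so it satisfies \eqref{eq:move} with room to spare.

\begin{lem}\label{lm:orbit}
For $\kappa(k)=\varepsilon\varsigma(k)$ and $w=0$, the chain has a trajectory in $\mathcal R$ such that, for all $j,k,l$,
\begin{gather}
z_j(k+p)=\bar z_j(k),\qquad|u_j(k)-1|\le6\varepsilon,\qquad z_{N+1}=z_{N+2}=z_{N+3}=z_N,\label{eq:orbit}\\
h_j(k)\le1,\qquad h_j(k)\le e^{2\theta}h_j(l),\qquad e^{-\theta}\le|M_j(k)|\le e^\theta .\label{eq:apriori}
\end{gather}
\end{lem}
\begin{pf}
We first note that \eqref{eq:apriori} holds for any link with $w_j=0$ and $p$-periodic $|z_j|$. By \eqref{eq:ReIm},
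\[
|z_j'|\ge\Bigl(1-\frac\eta2\Bigr)|z_j|+\frac{\eta}{2|z_j|}\ge(1-\eta)|z_j|+\eta,
\]
so $\min_k|z_j(k)|\ge1$. Also, $|M_j|\ge1-\eta/2\ge e^{-\eta}$ and $(p-1)\eta<\theta$. Modulo $p$, any time $l$ is reached from $k$ in at most $p-1$ steps. Hence $|z_j(l)|\ge e^{-\theta}|z_j(k)|$, which gives the other two bounds.

Let $a\in[0,1]$ and $\kappa(k)=a\varepsilon\varsigma(k)$. We construct a trajectory satisfying \eqref{eq:orbit} link by link. Given the links up to $j-1$, the ratio $u=u_j$ obeys
\begin{equation}\label{eq:link}
u'=u+\mu g(u,\kappa_j),\qquad\mu=\frac{\eta h_{j-1}}{M_{j-1}},\qquad g(u,\kappa)=\frac{1-u^2+2\I\kappa u}{2\re u}.
\end{equation}
By \eqref{eq:ReIm},
\[
|1-\mu|^2=1-\frac{\eta(2-\eta)h_{j-1}}{|M_{j-1}|^2}\le1-\frac{|\mu|}{|M_{j-1}|},
\]
so $|1-\mu|\le1-|\mu|/3$. For $|u-1|\le6\varepsilon$ and $|\kappa|\le\varepsilon$,
\begin{equation}\label{eq:g}
g(u,\kappa)=1-u+\I\kappa+O(\varepsilon^2),
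\end{equation}
and the real derivative of the remainder with respect to $u$ is $O(\varepsilon)$. For small $\theta$, therefore,
\[
|u'-1|\le(1-|\mu|/3)\,6\varepsilon+2|\mu|\varepsilon=6\varepsilon,
\]
and the derivative of $u\mapsto u'$ has norm at most $1-|\mu|/6$.

It follows that $p$ steps followed by conjugation form a contraction of the disc $|u-1|\le6\varepsilon$. Since $\mu(k+p)=\bar\mu(k)$ and $g(\bar u,-\kappa)=\overline{g(u,\kappa)}$, its fixed point generates a solution with $u(k+p)=\bar u(k)$. This solution is continuous in $a$, and it equals $1$ if $j>N$ or $a=0$.

It remains to reach the orbit with $a=1$. In the coordinates $(u_j)$, the Jacobian of the $2p$-step map at each orbit is block triangular, with diagonal blocks of norm less than one. Each orbit is thus exponentially attracting. By compactness of $[0,1]$, the orbits attract neighborhoods of a common radius, along trajectories in $\mathcal D$. Hence, if the orbit for $a$ lies in $\mathcal R$, so do the orbits for all parameters within a fixed distance of $a$. The slack in the bound on $\kappa'-\kappa$ permits this small change of amplitude. The orbit for $a=0$ is the initial state, and finitely many increments reach $a=1$.
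\end{pf}

\begin{lem}\label{lm:growth}
On the trajectory of Lemma~\ref{lm:orbit}, $\bar h:=\max_kh_N(k)$ satisfies $\bar h\le C_2\exp(-c_2N\varepsilon\sqrt\eta)$, with absolute constants $c_2,C_2>0$.
\end{lem}
\begin{pf}
\emph{Claim:} For $1\le j\le N$, there is $\lambda_j\asymp\eta\varepsilon h_{j-1}(0)$ such that
\begin{equation}\label{eq:bincrement}
b_j(k)-b_{j-1}(k)=\lambda_j\bigl(\varsigma(k)+O(\theta)\bigr),\qquad0\le k<p,
\end{equation}
where the implied constants do not depend on $\theta$.

\emph{Proof of the claim:} Write $u=u_j$ and $h=h_{j-1}$. By \eqref{eq:M} and \eqref{eq:g},
\[
b_j-b_{j-1}=\eta h\im(g/u)=\eta h\bigl(\kappa-\im u+O(\varepsilon^2)\bigr).
\]
If $p\ge2$, then $p\eta<2\theta$. Since $u'-u=O(\eta\varepsilon)$, we get $2|\im u(k)|=|u(k+p)-u(k)|=O(\theta\varepsilon)$. By \eqref{eq:apriori}, we can take $\lambda_j=\eta\varepsilon h(0)$.

If $p=1$, then $\varsigma(0)=1$ and $g=(\bar u-u)/\mu$. Hence
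\[
\im g=-\Bigl(1+\frac{2-\eta}{\eta h}\Bigr)\im u .
\]
Comparison with \eqref{eq:g} gives $-\im u(0)=\frac{\eta h}{2-\eta}(\varepsilon+O(\varepsilon^2))$. We can take $\lambda_j=\eta\varepsilon h\,(1+\frac{\eta h}{2-\eta})$. This proves the claim.

Put $\Sigma_j=\lambda_1+\dots+\lambda_j$, so that $b_j(k)=\Sigma_j(\varsigma(k)+O(\theta))$. Consider
\[
\Theta_j=-\frac1p\sum_{k=0}^{p-1}\log m_j(k),\qquad m_j(k)=\Bigl(1-\frac\eta2\Bigr)^2+b_j(k)^2 .
\]
We have $\frac14\le m_j\le|M_j|^2\le2$ and $|M_j|^2-m_j\in[\eta h_j/2,\eta h_j]$. Periodicity of $|z_j|$ gives $\sum_{k<p}\log|M_j(k)|^2=0$. Together with \eqref{eq:apriori}, this shows that
\begin{equation}\label{eq:Theta}
\Theta_j\asymp\eta h_j(k)\ \text{ for every }k,\qquad\Theta_0\asymp\eta,\qquad\lambda_j\asymp\varepsilon\Theta_{j-1}.
\end{equation}
On the other hand, \eqref{eq:bincrement} gives
\[
m_j(k)-m_{j-1}(k)=(\Sigma_j^2-\Sigma_{j-1}^2)\bigl(\varsigma(k)^2+O(\theta)\bigr).
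\]
The mean of $\varsigma^2$ is at least $\frac12$, and the derivative of the logarithm lies in $[\frac12,4]$ on $[\frac14,2]$. For small $\theta$, it follows that
\begin{equation}\label{eq:ThetaDiff}
\Theta_{j-1}-\Theta_j\asymp\Sigma_j^2-\Sigma_{j-1}^2\ge\lambda_j\Sigma_j .
\end{equation}
In particular, $\Theta_j$ is decreasing and $\Sigma_j^2\asymp\Theta_0-\Theta_j$.

Let $j\ge1/(\varepsilon\sqrt\eta)$. If $\Theta_j\le\Theta_0/2$, then $\Sigma_j^2\gtrsim\eta$. Otherwise, $\lambda_i\gtrsim\varepsilon\eta$ for all $i\le j$, and again $\Sigma_j\gtrsim\sqrt\eta$. In both cases, \eqref{eq:Theta} and \eqref{eq:ThetaDiff} yield $\Theta_{j-1}-\Theta_j\gtrsim\varepsilon\sqrt\eta\,\Theta_{j-1}$. Iterating this inequality and using $\bar h\asymp\Theta_N/\Theta_0$ proves the lemma.
\end{pf}

\subsection{Growth of the Cost}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $N=\lfloor n/2\rfloor-4$. Since $\varepsilon\asymp\delta^2$ and $N\delta^2\sqrt\eta\ge\Lambda/2-5$, Lemma~\ref{lm:growth} gives
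\begin{equation}\label{eq:hbar}
\bar h\le C_3e^{-c_3\Lambda}
\end{equation}
with absolute constants. The links $j\le N$ are not affected by the later ones. We keep them on the periodic trajectory and steer the last three links.

\emph{Statement 1.} Suppose that $z_j=v_jz_N$ with real $v_j>0$ for all $j>N$. By \eqref{eq:ReIm}, $b_j=b_N$ and
\[
M_jz_j=v_jz_N'+\frac\eta2\,\frac{v_j^{-1}-v_j}{\bar z_N}.
\]
Holding $v_j$ constant therefore requires only $|w_j|\le\frac12|v_j-v_j^{-1}|\sqrt{\bar h}$. By changing the $v_j$ slowly, starting from $1$, we can reach and hold any values with
\begin{equation}\label{eq:hold}
|v_j-v_j^{-1}|<2\varrho/\sqrt{\bar h}.
\end{equation}
Take $v_{N+1}=v_{N+2}=1$, and let $v_\ell$ approach the upper limit allowed by \eqref{eq:hold}. Lemma~\ref{lm:reduction} gives
\[
\Gamma(n,\eta,\delta)\ge\sup\frac{v_\ell+v_\ell^{-1}-2}{4}=\frac12\Bigl(\sqrt{1+\varrho^2/\bar h}-1\Bigr)\gtrsim\min\Bigl\{\frac{\varrho^2}{\bar h},\frac{\varrho}{\sqrt{\bar h}}\Bigr\}\ge\frac{\varrho^2}{\sqrt{\bar h}} .
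\]
With \eqref{eq:hbar}, this is Statement 1.

\emph{Statement 2.} By \eqref{eq:hbar}, a large $C_1$ makes $\bar h/(\eta^2\varrho^4)$ smaller than any given absolute constant. Let $v=2\sqrt{\bar h}/\varrho<1$. By \eqref{eq:hold}, we can reach and hold $z_{N+1}=z_{N+2}=vz_N$ and $z_\ell=z_N$. Let this be the state at time $-1$. Note that
\[
h_*(k):=h_N(k)/v^2\in[\varrho^2/8,\varrho^2/4].
\]
We will prescribe an unbounded trajectory $\zeta$ for the last link, and produce it by slightly turning link $N+1$.

Let $\psi(k)=\arg M_N(k)$. Then $\cos\psi\ge\frac13$ and $\psi(k+p)=-\psi(k)$. With $\nu=8\bar h$, define $\zeta(0)=z_N(0)$ and
\[
\zeta'=\tilde M\zeta,\qquad\tilde M=\Bigl(1-\frac\eta2+\frac\eta2|\zeta|^{-2}\Bigr)\bigl(1+\I\tan((1+\nu)\psi)\bigr).
\]
The function $-\log\cos$ is convex and vanishes at zero. Therefore
\[
\log|\tilde M|\ge\log|M_N|-\eta\bar h-\nu\log\cos\psi .
\]
Over any $p$ consecutive steps, $\sum\log|M_N|=0$, and so
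\[
-\sum\log\cos\psi=-\sum\log\re M_N\ge\tfrac12p\eta(1-\bar h)\ge\tfrac14p\eta .
\]
Thus $\log|\zeta|$ gains at least $p\eta\bar h$ every $p$ steps, and $|\zeta(k)|\to\infty$.

Since $|\tilde M|\ge e^{-\eta}$, we also have $|\zeta(k)|\ge e^{-\theta}|\zeta(0)|$ for all $k\ge0$. Hence $|\zeta|^{-2}\le2\bar h$ and $\tilde M-M_N=O(\bar h)$. The phase difference between $\zeta$ and $z_N$ is
\[
\vartheta(k)=\nu\sum_{0\le l<k}\psi(l)=O(\nu p)=O(\bar h/\eta).
\]

For $k\ge0$, we now set
\[
z_{N+1}=ve^{\I\phi(k)}z_N,\qquad z_{N+2}=vz_N,\qquad z_\ell=\zeta .
\]
The last three ratios $u_j$ have arguments $\phi$, $-\phi$ and $\vartheta$. Three applications of \eqref{eq:ReIm} give
\[
b_\ell=b_N+\frac\eta2(h_*-h_N)\tan\phi-\frac\eta2(h_*+|\zeta|^{-2})\tan\vartheta .
\]
Because $h_*-h_N\asymp\varrho^2$, there is a choice $\phi(k)=O(\bar h/(\eta\varrho^2))$ for which $b_\ell=\im\tilde M$. The real parts agree by \eqref{eq:ReIm}. So $M_\ell=\tilde M$, and the last link follows $\zeta$ with $w_\ell=0$. All these states lie in $\mathcal D$.

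It remains to bound the other two inputs. For $j\in\{N+1,N+2\}$, write
\[
\eta w_j=(M_j-M_N)z_j+(M_Nz_j-z_j').
\]
Here $|z_j|=h_*^{-1/2}$ and $|M_j-M_N|\le\frac\eta2h_*(1+O(|\phi|))$, while the last term is $O(\sup_k|\phi(k)|/\varrho)$. Hence
\[
|w_j|\le\frac\varrho4+O\Bigl(\frac{\bar h}{\eta^2\varrho^3}\Bigr)\le\varrho .
\]
This includes the move at time $-1$, with $\phi(-1)=0$. The whole trajectory therefore lies in $\mathcal R$. Along it, $|u_\ell|=|\zeta|/(v|z_N|)\to\infty$, so the right-hand side of \eqref{eq:reduction} is unbounded.
\end{proof}

\begin{rem}
Statement 2 concerns a supremum over plants of a fixed order. It does not assert divergence for a single plant, since the separation of time scales is chosen after the target cost. The zero columns of $B$ are inessential. Each target is exceeded in finitely many iterations, so it is also exceeded for all nearby plants, including controllable ones with $B$ of full column rank.
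\end{rem}

\section{Small-Disturbance ISS with Plant-Independent Step Sizes}

This section shows that the threshold in Theorem~\ref{thm:lower} has the right order. We study \eqref{eq:GN} in the frequency domain, where it is a damped and perturbed form of Wilson's Newton method for spectral factorization \cite{Wilson}. The notation introduced in Section 4 is no longer in use.

\subsection{Preliminaries in the Frequency Domain}

For $K\in\mathcal G$, define the stable transfer functions
\[
G_K=(sI-F)^{-1}B,\qquad G=G_{K^*},\qquad f=I+EG,\qquad Z=DG_K,\qquad w=WG .
\]
Then $f^{-1}=I-EG_K$ is stable and $G_K=Gf^{-1}$. We write $f^{-\dagger}=(f^{-1})^\dagger$. For $x_0\in\R^n$, consider the following signals, supported on $t\ge0$:
\[
x(t)=\exp(Ft)x_0,\qquad x^*(t)=\exp((A-BK^*)t)x_0,\qquad e=Ex .
\]
They satisfy $x=x^*-Ge$, $fe=Ex^*$, $\norm e^2=x_0^\top\Delta x_0$ and $\norm{x^*}^2\le x_0^\top P^*x_0$.

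\begin{lem}\label{lm:identities}
We have $\norm G\le1$ and
\begin{equation}\label{eq:Z}
Z+Z^\dagger=I-f^{-\dagger}f^{-1}.
\end{equation}
Under the hypotheses of Lemma~\ref{lm:stab},
\begin{equation}\label{eq:update}
f'=(I-\eta Z)f-\eta w,\qquad e'=e-\eta f'^{-1}\bigl(\Pi f^{-\dagger}e+Wx^*-we\bigr).
\end{equation}
\end{lem}
\begin{pf}
If $P$ is symmetric and $F^\top P+PF+H=0$, then $B^\top PG_K+(B^\top PG_K)^\dagger=G_K^\dagger HG_K$ on the imaginary axis. For $K=K^*$ and $P=P^*$, this is Kalman's return difference identity $G^\dagger G+(I-K^*G)^\dagger(I-K^*G)=I$. Hence $\norm G\le1$. Applied to \eqref{eq:Delta}, it gives
\[
Z+Z^\dagger=EG_K+(EG_K)^\dagger-(EG_K)^\dagger EG_K,
\]
which is \eqref{eq:Z}. The formula for $f'$ follows from $DG=Zf$.

Finally, $x'=x-G_{K'}(K'-K)x$, so
\[
e'=e+(I-E'G_{K'})(K'-K)x=e-\eta f'^{-1}(Dx+Wx).
\]
By \eqref{eq:Delta}, $B^\top\Delta x(t)=\int_0^\infty(E\exp(Fr)B)^\top e(t+r)\,dr$ for $t\ge0$. Hence $Dx=\Pi(I-EG_K)^\dagger e=\Pi f^{-\dagger}e$. Also, $Wx=Wx^*-we$.
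\end{pf}

Let $\underline s=1/\norm{f^{-1}}$ and $\bar s=\norm f$. Note that $\bar s\ge1$, because $f(\infty)=I$. We call $K$ \emph{balanced} if $\underline s\ge0.9$ and $\bar s\le1.1$.

\begin{lem}\label{lm:step}
Let $K\in\mathcal G$, $0<\eta\le1$ and $\norm W\le\delta\le10^{-2}$.
\begin{enumerate}
\item $\underline s'\ge(1-\eta)\underline s+0.99\eta$.
\item If $\eta\norm Z^2\le10^{-2}$, then $\bar s'^2\le(1-0.95\eta)\bar s^2+\eta$.
\item If, in addition, $K$ is balanced, then $K'$ is balanced, $\norm{I-\eta f'^{-1}f^{-\dagger}}\le1-\eta/2$, and
\begin{equation}\label{eq:econtract}
\norm{e'}\le(1-0.4\eta)\norm e+1.2\eta\delta\norm{x^*}\qquad\text{for every }x_0 .
\end{equation}
\end{enumerate}
\end{lem}
\begin{pf}
Let $\hat f=(I-\eta Z)f$. Then $\norm{f'-\hat f}\le\eta\delta$, and \eqref{eq:Z} gives
\[
\hat f^\dagger\hat f=(1-\eta)f^\dagger f+\eta I+\eta^2(Zf)^\dagger Zf .
\]
Statement 1 follows from the concavity of the square root. For Statement 2, we have $\norm{\hat f}^2\le(1-0.99\eta)\bar s^2+\eta\le2\bar s^2$, and hence $\bar s'^2\le\norm{\hat f}^2+4\eta\delta\bar s^2$.

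For Statement 3, the first two statements show that $K'$ is balanced. Since $\eta\norm Z\le0.1$,
\[
\norm{f'^{-1}f-I}=\eta\norm{f'^{-1}(Zf+w)}\le0.14 .
\]
The operator $f^{-1}$ is invertible both on $L^2(\R)$ and on $L^2(\R_+)$, with norm at most $1/0.9$ and inverse of norm at most $1.1$. Thus $f^{-1}f^{-\dagger}$ on the first space, and $f^{-1}\Pi f^{-\dagger}$ on the second, are within $0.24$ of the identity. It follows that $f'^{-1}f^{-\dagger}$ and $f'^{-1}\Pi f^{-\dagger}$ are within $1.14\cdot1.24-1<\frac12$ of the identity. This proves the stated norm bound. By \eqref{eq:update}, it also gives
\[
\norm{e'}\le(1-\eta/2)\norm e+\frac{\eta\delta}{0.9}\bigl(\norm{x^*}+\norm e\bigr),
\]
which implies \eqref{eq:econtract}.
\end{pf}

\subsection{Small-Disturbance ISS from Every Stabilizing Gain}

Lemma~\ref{lm:step} reduces the problem to a bound on $\norm Z$. Identity \eqref{eq:Z} controls only the Hermitian part of $Z$, and recovering the rest costs a factor of order $n$.

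\begin{thm}\label{thm:global}
Let $0<\eta_{\min}\le\eta(k)\le1/(400n^2)$. There is $\chi\in\mathcal K_\infty$, depending on the plant and on $\eta_{\min}$, such that
\[
\sqrt{\V(K(k))}\le\chi(\V(K(0)))\,(1-0.4\eta_{\min})^k+3\norm W_\infty
\]
for all $K(0)\in\mathcal G$, all $\norm W_\infty\le10^{-2}$ and all $k$. In particular, \eqref{eq:GN} is small-disturbance ISS with margin $10^{-2}$ and gain $\gamma(\delta)=18\delta^2$.
\end{thm}
\begin{pf}
If $\underline s\ge0.9$, then $\norm{Z+Z^\dagger}\le1$ by \eqref{eq:Z}. The operator $\partial Z=\Pi(Z+Z^\dagger)\Pi^\perp$ then has norm at most one and rank at most $n$. Lemma~\ref{lm:glover} gives $\norm Z\le2n$, so $\eta\norm Z^2\le10^{-2}$.

Suppose that $\V(K(0))\le r$. By Lemma~\ref{lm:step}(1), $\underline s(k)\ge0.9$ for all $k\ge k_1=\lceil3/\eta_{\min}\rceil$. By Lemma~\ref{lm:stab}, $K(k_1)$ lies in a compact set determined by $r$, on which $\bar s$ is bounded. By Lemma~\ref{lm:step}(2), the iterates are balanced from some time $k_2(r)$ on, and $k_2$ can be taken nondecreasing.

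For $k\ge k_2(r)$, apply \eqref{eq:econtract} to an orthonormal basis of initial states and use Minkowski's inequality. With $\delta=\norm W_\infty$, this gives
\[
\sqrt{\V(K')}-3\delta\le(1-0.4\eta)\bigl(\sqrt{\V(K)}-3\delta\bigr).
\]
Up to time $k_2(r)$, Lemma~\ref{lm:stab} bounds $\V$ by $(1+r)2^{k_2(r)}$. The stated estimate therefore holds with a locally bounded function in place of $\chi$. For small $r$, the gain $K(0)$ is already balanced, and this function can be taken to be $\sqrt r$. It is thus dominated by a $\mathcal K_\infty$-function.
\end{pf}

\subsection{The Threshold for General Step Sizes}

Near the optimum, the preceding argument gives $\norm Z=O(n\delta)$, which would require $n\delta\sqrt\eta$ to be small. To match Theorem~\ref{thm:lower}, we show that only the second-order part of $Z$ pays the factor $n$.

\begin{thm}\label{thm:upper}
There is an absolute constant $c_0>0$ with the following property. Suppose that $0<\eta(k)\le\eta\le1$, $\norm W_\infty\le\delta\le c_0$, $n\delta^2\sqrt\eta\le c_0$ and $K(0)=K^*$. Then
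\[
P_{K(k)}\preceq(1+9\delta^2)P^*\qquad\text{for all }k .
\]
In particular, $\Gamma(n,\eta,\delta)\le9\delta^2$.
\end{thm}
\begin{pf}
In the recursions below, $\eta$ stands for the current step. Define the operator $X=f^{-1}\partial f$, which has rank at most $n$ and satisfies $\Pi X=X$.

For $v\in L^2(\R)$, let $x_0$ be the state to which $\Pi^\perp v$ drives the optimal closed loop at time zero. Then $(\partial G)v=x^*$, and hence $\norm{x^*}\le\norm v$, $Xv=e$ and $(\partial w)v=Wx^*$. Since $\Pi f^{-\dagger}X=f^{-\dagger}X+\partial(f^{-\dagger})X$, equation \eqref{eq:update} becomes
\begin{equation}\label{eq:X}
X'=(I-\eta\Phi)X-\eta f'^{-1}\partial w+\eta f'^{-1}\bigl(w-\partial(f^{-\dagger})\bigr)X,\qquad\Phi=f'^{-1}f^{-\dagger}.
\end{equation}
The product rule gives $\partial(f^{-1})=-Xf^{-1}$. By \eqref{eq:Z} and $\Pi f^{-\dagger}\Pi^\perp=0$,
\begin{equation}\label{eq:dZ}
\partial Z=-\Pi f^{-\dagger}\partial(f^{-1})=\bigl(f^{-\dagger}+\partial(f^{-\dagger})\bigr)Xf^{-1}.
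\end{equation}

To follow the first-order part of $X$, define rational matrices by $q(0)=0$ and
\[
q'=(I-\eta\Phi)q-\eta f'^{-1}w .
\]
They are strictly proper and have no imaginary poles, but need not be stable. Put $U=X-\partial q$. From \eqref{eq:X}, \eqref{eq:dZ} and the product rule,
\begin{align}
U'&=(I-\eta\Phi)U+\eta\Bigl[f'^{-1}\bigl(w-\partial(f^{-\dagger})\bigr)X+(\partial\Phi)q+\partial(f'^{-1})w\Bigr],\label{eq:U}\\
\partial\bigl(Z-f^{-\dagger}qf^{-1}\bigr)&=f^{-\dagger}Uf^{-1}+\partial(f^{-\dagger})(X-q)f^{-1}-f^{-\dagger}q\,\partial(f^{-1}).\label{eq:Zq}
\end{align}

We prove by induction that $K$ is balanced and
\begin{equation}\label{eq:induction}
\norm e\le3\delta\norm{x^*}\ \text{ for all }x_0,\qquad\norm q\le3\delta,\qquad\norm U_1\le2C_0n\delta^2,
\end{equation}
where the absolute constant $C_0$ is specified below. These statements hold at $k=0$.

Assume that they hold at the current step. Then $\norm X\le3\delta$, so $X$, $\partial(f^{-1})$ and $\partial(f^{-\dagger})$ have operator norm $O(\delta)$ and trace norm $O(n\delta)$. The right-hand side of \eqref{eq:Zq} thus has trace norm $O((1+C_0)n\delta^2)$. Lemma~\ref{lm:glover} yields
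\[
\norm Z=O\bigl(\delta+(1+C_0)n\delta^2\bigr).
\]
If $c_0\le10^{-2}$ is small enough in terms of $C_0$, then $\eta\norm Z^2\le10^{-2}$. By Lemma~\ref{lm:step}(3), $K'$ is balanced, $\norm{e'}\le3\delta\norm{x^*}$, and
\[
\norm{q'}\le(1-\eta/2)\,3\delta+\eta\delta/0.9\le3\delta .
\]
In particular, $\norm{X'}\le3\delta$, so $\partial(f'^{-1})$ and $\partial\Phi$ also have trace norm $O(n\delta)$.

Each term in the bracket of \eqref{eq:U} is now the product of a factor of trace norm $O(n\delta)$ and a factor of operator norm $O(\delta)$. These estimates do not involve $C_0$, and we choose $C_0$ so that the bracket has trace norm at most $C_0n\delta^2$. Then
\[
\norm{U'}_1\le(1-\eta/2)\norm U_1+\eta C_0n\delta^2\le2C_0n\delta^2,
\]
which completes the induction. The first bound in \eqref{eq:induction} gives $\Delta\preceq9\delta^2P^*$.
\end{pf}

\begin{cor}\label{cor:final}
\leavevmode
\begin{enumerate}
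\item Let $\eta_n\in(0,1]$ for $n\ge1$. There is $\delta\in(0,1)$ with $\sup_n\Gamma(n,\eta_n,\delta)<\infty$ if and only if $\sup_nn^2\eta_n<\infty$.
\item There are absolute constants $c,C>0$ such that, for $n\ge8$, Kleinman's iteration has $\Gamma(n,1,\delta)\le9\delta^2$ if $\delta\le c/\sqrt n$, and $\Gamma(n,1,\delta)=\infty$ if $C\sqrt{(\log n)/n}\le\delta<1$.
\end{enumerate}
\end{cor}
\begin{pf}
If $n^2\eta_n$ is bounded, then Theorem~\ref{thm:upper} applies for all $n$ once $\delta$ is small. Otherwise, $\Lambda$ is unbounded for each $\delta$, and Theorem~\ref{thm:lower}(1) applies. Statement 2 is the case $\eta=1$ of Theorem~\ref{thm:upper} and Theorem~\ref{thm:lower}(2).
\end{pf}

\section{Conclusions}

For continuous-time LQR with identity weights, the conservative step sizes of \cite{CJSB} can be replaced by constant steps of order $n^{-2}$ while keeping a plant-independent ISS gain for the relative cost. No larger order of constant step has this property. From a start at the optimum, and for small $\delta$, the worst relative excess cost is of order $\delta^2$ while $n\delta^2\sqrt\eta$ is small, and it grows at least exponentially in this quantity afterwards. For every fixed step and error level, it is infinite from some finite dimension on.

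Three questions are not settled here. There is a logarithmic gap between the onset of exponential growth and the range in which the gain is shown to be infinite. The lower bound uses several inputs, and single-input plants may have a different threshold. Finally, the estimate from arbitrary stabilizing gains is proved only for steps up to $1/(400n^2)$, rather than for the full range of Theorem~\ref{thm:upper}.

\end{document}
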